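# Deterministic Policies Can Tell the Model From the Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the objective of the Generalized Deterministic Policy Gradient (GDPG) algorithm of Cai, Pan and Tang. It weights the return of one memoryless policy in a stochastic MDP against its return in the deterministic model that follows the expected next state. One expects its maximizer to compromise between the two MDPs at every step.

We first show that it need not. We determine the closure of the set of pairs of returns of continuous policies: such policies are as powerful as policies that remember everything since the last stochastic transition. Under a mild condition, the bias of the objective is therefore controlled by the regret of a single action, and the optimal weight of the dual program is 0 or 1 up to that regret.

We then find the sharp cost of this behavior for $L$-Lipschitz policies with $m$-dimensional actions, under regularity and separation conditions. With a regret budget $\varepsilon$ for the first action and the model, the least later regret in the environment has order $(L\sqrt\varepsilon)^{-m}$ when $\varepsilon\gg1/L$, and order $(L\sqrt\varepsilon)^{-(m-1)}$ when $\varepsilon\ll 1/L$. The weighted optimum approaches its limit at the exact rate $L^{-\beta}$, where $\beta=2/3$ for $m=1$, $\beta=1$ for $m=2$, and $\beta=2(m-1)/(m+1)$ for $m\ge3$.

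## 1 Introduction

Deterministic policy gradient methods [1, 2] are a standard tool for continuous control, and models are often added to them to save samples. Cai, Pan and Tang [3] consider transitions that mix a deterministic map with a density. They pair this MDP with an *augmented MDP*, in which the next state is replaced by its expectation. Writing $J$ and $J_*$ for the two returns, they propose to maximize $J_*$ subject to $J_*\le J$. Their GDPG algorithm ascends the Lagrangian $\alpha J+(1-\alpha)J_*$, and they leave the optimal weight $\alpha$ open.

The actor sees only the current state and is not told which MDP produced it. If the two MDPs prefer different actions in a region that both visit, it seems that the actor must pay at every visit. For finite MDPs this is correct, and the loss can grow linearly with the horizon [4]. This raises a basic question:

*What does the GDPG program optimize when states and actions are continuous?*

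The answer depends on the determinism of the model. By changing its actions very slightly, a policy can hold the model's states on a set of measure zero, which the environment misses. It can then act one way on that set and another way off it.

A policy with bounded slope cannot do this exactly, which leads to a second question:

*How well can an $L$-Lipschitz policy separate the model from the environment?*

Our contributions are the following.

- We characterize the pairs $(J,J_*)$ that continuous policies can approach (Theorem 1). This bounds the bias of GDPG and locates the optimal weight (Corollary 1).
- We determine, up to constants, the trade-off between the two regrets for $L$-Lipschitz policies (Theorem 2). It has a phase transition at which the regret in the environment drops by a factor of order $\sqrt L$.
- We obtain the exact convergence rate of the weighted optimum in every action dimension (Theorem 3). The exponent does not depend on the state dimension.

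## 2 Preliminaries

The state space $\mathcal S\subset\mathbb R^n$ and the action space $\mathcal A\subset\mathbb R^m$ are compact and convex with nonempty interiors. The initial state has density $p_0$, the reward is $r(s,a)$, and $\gamma\in(0,1)$.

In the environment $\mathcal M$, the next state is $T(s,a)$ with probability $f(s,a)$. Otherwise it is drawn from the density $p(\cdot|s,a)$, and we say that a *jump* occurs. We assume that $r,f,T$ are continuous and that $p(\cdot|s,a)$ is continuous in $(s,a)$ as an element of $L^1(\mathcal S)$. The model $\mathcal M_*$ has the same $p_0,r,\gamma$ and the deterministic transition
$$T_*(s,a)=f(s,a)T(s,a)+(1-f(s,a))\int_{\mathcal S}s'\,p(s'|s,a)\,ds'.$$

Let $V,Q$ and $V_*,Q_*$ be the *optimal* value functions of the two MDPs. They are continuous. Put $\bar J=\int p_0V$ and $\bar J_*=\int p_0V_*$, and let $\mu$ be an optimal Borel policy of $\mathcal M$.

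Let $\Pi$ be the set of continuous maps $\mathcal S\to\mathcal A$, and let $\Pi_L$ be the set of $L$-Lipschitz ones. The returns $J,J_*$ are continuous on $\Pi$ in the uniform norm. This follows from the performance difference identity [5], because the Q-function of a continuous policy is uniformly continuous.

With $J_\alpha=\alpha J+(1-\alpha)J_*$, the program of [3] and its dual function are
$$\mathrm{val}=\sup\{J_*(\pi):\pi\in\Pi,\ J_*(\pi)\le J(\pi)\},\qquad g(\alpha)=\sup_{\pi\in\Pi}J_\alpha(\pi).$$
Weak duality gives $\mathrm{val}\le g(\alpha)$ for all $\alpha\ge0$.

### 2.1 Why does the weighted objective look like a compromise?

**Example 2.1.** Let $\mathcal S=[-1,1]^n$ and $\mathcal A=[-1,1]^m$, with $\mathbb R^m\subset\mathbb R^n$. Let $p_0$ be uniform on $[-0.05,0.05]^n$, and let $u$ be the uniform density on $K=\{s\in\mathcal S:|s\cdot e_1|\ge0.1\}$. Take a smooth even function $W$ on $\mathcal S$, supported in $\{|s\cdot e_1|\ge0.9\}$, with $\int W=0$ and $\int W^2=1$. For a small vector $\bar a\ne0$, set
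$$f=\tfrac12,\qquad T(s,a)=\tfrac12e_1+\tfrac1{100}(s+a),\qquad r(s,a)=W(s)-|a|^2,$$
$$p(\cdot|s,a)=u+\tfrac2\gamma\big(2a\cdot\bar a-|\bar a|^2\big)W.$$
The density $p$ is even, so $T_*=T/2$. The Bellman equations give
$$Q(s,a)=W(s)-|a-\bar a|^2,\qquad Q_*(s,a)=W(s)-|a|^2 .$$

The environment always prefers $\bar a$ and the model always prefers $0$. The jumps of the environment also cover every region that the model visits after time $0$. For $\alpha\in(0,1)$, the best constant policy for $J_\alpha$ is $\alpha\bar a$, and it loses $(1-\alpha)^2|\bar a|^2$ at every step in $\mathcal M$. We will see that near-maximizers over $\Pi$ lose this amount only once.

## 3 Continuous Policies

We use two conditions. The first says that actions affect the next state, and the second that the model differs from the deterministic branch.

**Condition A.1.** For every $s$, neither $T(s,\cdot)$ nor $T_*(s,\cdot)$ is constant on a nonempty open subset of $\mathcal A$.

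**Condition A.2.** For every $s$, the actions with $f(s,a)=0$ or $T(s,a)\ne T_*(s,a)$ are dense in $\mathcal A$.

Both hold in Example 2.1. If $f\equiv0$, as in [1], we may take $T=T_*$, and A.2 is automatic.

**Lemma 1.** *Assume A.1. Let $\lambda,\lambda'$ be finite Borel measures on $\mathcal S$, and let $O$ be a nonempty relatively open subset of $\mathcal A$. There is a Borel map $\pi:\mathcal S\to O$ such that the images of $\lambda'$ under $T(\cdot,\pi(\cdot))$ and $T_*(\cdot,\pi(\cdot))$ are both singular with respect to $\lambda$.*

*Proof.* In each coordinate direction, choose a countable dense family of parallel $\lambda$-null hyperplanes. By outer regularity, their union lies in a $\lambda$-null $G_\delta$ set $G$.

By A.1, the map $T(s,\cdot)$ sends each ball in $\mathcal A$ to a connected set with more than one point. Such a set meets one of the hyperplanes. Hence $\{a:T(s,a)\in G\}$ is a dense $G_\delta$ set, and the same holds for $T_*$. By Baire's theorem, the Borel set
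$$\{(s,a)\in\mathcal S\times O:\ T(s,a)\in G,\ T_*(s,a)\in G\}$$
has a nonempty section over every $s$. Such a set has a universally measurable selector, by the Jankov–von Neumann theorem [6, Theorem 18.1]. Changing the selector on a $\lambda'$-null set makes it Borel. ∎

A *run* is a maximal segment of a trajectory that contains no jump. A *run policy* chooses its action as a Borel function of all states of the current run so far. Its memory is thus erased at each jump of $\mathcal M$, and is never erased in $\mathcal M_*$.

**Theorem 1.** *Under A.1, the sets*
$$\{(J(\pi),J_*(\pi)):\pi\in\Pi\}\quad\text{and}\quad\{(J(\sigma),J_*(\sigma)):\sigma\text{ a run policy}\}$$
*have the same closure in $\mathbb R^2$.*

The proof, in Appendix A, uses Lemma 1 to place different memory contents on mutually singular measures. By continuity, $\Pi$ can be replaced by any uniformly dense class of actors.

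### 3.1 The Bias and the Optimal Weight

Let $\underline Q_*$ be the minimal Q-function of the model, and define
$$\Delta=\int p_0(s)\big[V_*(s)-Q_*(s,\mu(s))\big]ds,\qquad \underline J_*=\int p_0(s)\,\underline Q_*(s,\mu(s))\,ds .$$
Thus $\Delta$ is the model's regret for one action of $\mu$, and $\underline J_*$ is the worst model return after that action.

The quantity $\Delta$ need not grow with the horizon. Suppose $0\le r\le1$ and the model can move between any two states in the range of $T_*$ within $N$ steps. Then $V_*(s)\ge\gamma^NV_*(s')$ for any two such states, so $\Delta\le N+1$ for every $\gamma$.

**Corollary 1.** *Assume A.1 and A.2.*

1. *If $0<\alpha\le1$ and $J_\alpha(\pi)\ge g(\alpha)-\eta$, then $\bar J-J(\pi)\le\big((1-\alpha)\Delta+\eta\big)/\alpha$.*
2. *If $\underline J_*<\bar J<\bar J_*-\Delta$, then $\mathrm{val}=g(1)=\bar J$, and $\alpha=1$ is the unique minimizer of $g$ on $[0,\infty)$.*
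3. *If $\underline J_*<\bar J$ and $\bar J\ge\bar J_*-\Delta$, then $g(0)\le\mathrm{val}+\Delta$. Hence the duality gap is at most $\Delta$, and $\alpha=0$ minimizes $g$ up to $\Delta$.*

*Proof.* We first show that the closure in Theorem 1 contains the segment
$$\{\bar J\}\times[\underline J_*,\ \bar J_*-\Delta].\tag{1}$$
By A.2 and measurable selection, there is a Borel map $a(z)$, uniformly as close to $\mu(z)$ as we wish, such that $f=0$ or $T\ne T_*$ at $(z,a(z))$ for almost every $z$.

Fix $b\in\mathbb R$. In a run that starts at $z$, play $a(z)$. If the second state of the run differs from $T_*(z,a(z))$, follow $\mu$. Otherwise follow a best policy of the model when $z\cdot e_1\le b$, and a worst one when $z\cdot e_1>b$.

In $\mathcal M$ the last rule is almost surely never used. As $a\to\mu$, the return $J$ therefore tends to $\bar J$. The limit of $J_*$ is continuous in $b$ and sweeps the interval in (1).

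For part 1, the segment gives $g(\alpha)\ge\alpha\bar J+(1-\alpha)(\bar J_*-\Delta)$. Combine this with $J_*(\pi)\le\bar J_*$.

Every point of (1) with second coordinate below $\bar J$ is a limit of feasible pairs. In part 2 this gives $\bar J\le\mathrm{val}\le g(1)\le\bar J$. The upper endpoint of (1) gives $g(\alpha)>\bar J$ for $\alpha<1$, and the lower endpoint gives the same for $\alpha>1$. In part 3 it gives $\mathrm{val}\ge\bar J_*-\Delta\ge g(0)-\Delta$. ∎

In the case of part 2, where the model is optimistic by more than $\Delta$, the dual program selects exactly the objective of DDPG.

## 4 Lipschitz Policies

Fix $\alpha\in(0,1)$. Put $Q_\alpha=\alpha Q+(1-\alpha)Q_*$, $V_\alpha=\max_aQ_\alpha$ and $\bar J_\alpha=\int p_0V_\alpha$. This is the value obtained when only the first action is shared. Telescoping the Bellman equations gives
$$\bar J_\alpha-J_\alpha(\pi)=R_0(\pi)+\alpha R(\pi)+(1-\alpha)R_*(\pi),\tag{2}$$
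where $R_0=\mathbb E[V_\alpha(s_0)-Q_\alpha(s_0,a_0)]$ and
$$R=\sum_{t\ge1}\gamma^t\,\mathbb E_{\mathcal M}[V(s_t)-Q(s_t,a_t)],\qquad R_*=\sum_{t\ge1}\gamma^t\,\mathbb E_{\mathcal M_*}[V_*(s_t)-Q_*(s_t,a_t)].$$
All three terms are nonnegative. We study the trade-off
$$\varphi_L(\varepsilon)=\inf\{R(\pi):\ \pi\in\Pi_L,\ R_0(\pi)+R_*(\pi)\le\varepsilon\}.$$

Below, $c$ and $C$ denote positive constants that depend only on the MDP and $\alpha$. We write $x\asymp y$ for $cy\le x\le Cy$. Let $S_0$ be the support of $p_0$.

**Condition B.1 (no return).** $S_0$ is disjoint from a compact set $K\subset\mathcal S$ that contains the ranges of $T$ and $T_*$ and the supports of all $p(\cdot|s,a)$. The density $p$ is bounded.

**Condition B.2 (quadratic losses).** The policy $\mu$ is Lipschitz on $K$, and there is a Lipschitz map $\nu:S_0\cup K\to\operatorname{int}\mathcal A$ such that
$$V-Q\asymp|a-\mu(s)|^2,\quad V_*-Q_*\asymp|a-\nu(s)|^2\quad\text{on }K\times\mathcal A,$$
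$$V_\alpha-Q_\alpha\asymp|a-\nu(s)|^2\quad\text{on }S_0\times\mathcal A.$$
We write $F(s)=T_*(s,\nu(s))$.

**Condition B.3 (actuation).** $T_*$ is $C^2$. For some linear map $P:\mathbb R^n\to\mathbb R^m$ of norm one, $P\nabla_aT_*(s,\nu(s))$ is invertible on $S_0\cup K$.

**Condition B.4 (separation).** There is $\delta>0$ with the following property. If $s_0\in S_0$, $|a_0-\nu(s_0)|\le\delta$, and later actions follow $\mu$, then the later states of the first run in $\mathcal M$ almost surely stay at distance at least $\delta$ from $F(S_0)$.

**Condition B.5 (conflict).** Near some interior point $\bar s$ of $S_0$, we have $p_0\ge c$ and $F$ is bi-Lipschitz. Moreover $\mu(F(\bar s))\ne\nu(F(\bar s))$, and $(1-f(s,a))p(s'|s,a)\ge c$ for all $(s,a)\in S_0\times\mathcal A$ and all $s'$ near $F(\bar s)$.

Condition B.4 is vacuous when $f\equiv0$. Example 2.1 satisfies all five conditions for every $m\le n$ and every $\gamma$, with $\mu=\bar a$, $\nu=0$ on $K$, and $\nu=\alpha\bar a$ on $S_0$.

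### 4.1 The Trade-off Between the Two Regrets

**Lemma 2.** *Assume B.1–B.4, and let $k\in\{m-1,m\}$ with $k\ge1$. For $0<h\le c$ and $L\ge8/h$, some $CL$-Lipschitz policy satisfies*
$$R_0+R_*\le C\big(h^2+L^{-(m-k+1)}\big),\qquad R\le C(Lh)^{-k}.$$

**Lemma 3.** *Assume B.1–B.3 and B.5. Let $L^{-2}\le\varepsilon\le c$, and let $\pi\in\Pi_L$ satisfy $R_0+R_*\le\varepsilon$. Then $R\ge c(L\sqrt\varepsilon)^{-m}$. If also $\varepsilon\le c/L$, then $R\ge c(L\sqrt\varepsilon)^{-(m-1)}$.*

The proofs are in Appendices B and C, and the idea is as follows. The policy rounds $m$ coordinates of the model's next state to a lattice of spacing $h$, at cost $h^2$. It serves the model within distance $1/L$ of the lattice and serves the environment elsewhere. The environment enters the first region with probability about $(Lh)^{-m}$.

A Lipschitz rounding must leave a fraction of order $1/L$ of the model's states between lattice points. If the budget is below $1/L$, these states cannot be abandoned. The policy must then serve the model along the edges of the lattice too, which multiplies $R$ by $Lh$. Lemma 3 shows that no other geometry does better.

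**Theorem 2.** *Under B.1–B.5, for all $L\ge C$,*
$$\varphi_L(\varepsilon)\asymp\begin{cases}(L\sqrt\varepsilon)^{-m},& C/L\le\varepsilon\le c,\\[2pt](L\sqrt\varepsilon)^{-(m-1)},& L^{-2}\le\varepsilon\le c/L.\end{cases}$$

*Proof.* Lemma 3 gives the lower bounds. For the upper bounds, apply Lemma 2 with $L/C$ in place of $L$ and $h=c\sqrt\varepsilon$. Take $k=m$ in the first range and $k=m-1$ in the second.

This leaves only the second range with $m=1$ or $L\sqrt\varepsilon\le C$. There the claim is $\varphi_L\le C$, which follows by taking a Lipschitz extension of $\nu$. ∎

Near $\varepsilon=1/L$, a constant-factor increase of the budget therefore reduces the regret in the environment by a factor of order $\sqrt L$.

### 4.2 The Rate for the GDPG Objective

**Theorem 3.** *Under B.1–B.5, $g(\alpha)=\bar J_\alpha$, and for all $L\ge C$,*
$$g(\alpha)-\max_{\pi\in\Pi_L}J_\alpha(\pi)\asymp L^{-\beta},\qquad \beta=\begin{cases}2/3,&m=1,\\ 1,&m=2,\\ 2(m-1)/(m+1),&m\ge3.\end{cases}$$
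*Every maximizer has $R\le CL^{-\beta}$. If $m\ne3$, every maximizer has $R\asymp L^{-\beta}$.*

*Proof.* The maximum exists because $\Pi_L$ is compact. By (2), $\bar J_\alpha-J_\alpha\asymp R_0+R_*+R$. For $k\ge1$, the minimum of $\varepsilon+(L\sqrt\varepsilon)^{-k}$ has order $L^{-2k/(k+2)}$, and it is attained at an $\varepsilon$ of that order.

For the upper bound, use Theorem 2 with $\varepsilon=L^{-2/3}$ if $m=1$, with $\varepsilon=C/L$ if $m=2$, and with $\varepsilon=cL^{-\beta}$ if $m\ge3$.

For the lower bound, take $\pi\in\Pi_L$ and put $\varepsilon=\max(R_0+R_*,L^{-2})$. Since $\beta<2$, it suffices to show that $\varepsilon+R\ge cL^{-\beta}$, and we may assume $\varepsilon\le c$. For $m\le2$ this follows from the first bound of Lemma 3. For $m\ge3$, either $\varepsilon>c/L\ge cL^{-\beta}$, or the second bound applies.

Letting $L\to\infty$ gives $g(\alpha)=\bar J_\alpha$. Finally, a maximizer has $R_0+R_*+R\le CL^{-\beta}$. Apply Lemma 3 with $\varepsilon=CL^{-\beta}$, using its first bound for $m\le2$ and its second for $m\ge4$. ∎

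## 5 Related Work

The general transitions, the augmented MDP and the dual program are due to Cai, Pan and Tang [3]. They prove $J_*\le J$ for a policy whose value function is convex. They do not describe the solutions of the program.

Weighted returns of one policy under several kernels are studied as multi-model MDPs, where the finite problem is NP-hard [7, 8]. Su and Petrik [4] show that Markov policies can have linear regret against policies with memory. Raskin and Sankur [9] use memory to identify one of two environments. Theorem 1 shows that in our setting the state supplies this memory between jumps.

The sufficiency of deterministic policies in atomless MDPs [10] and strong duality in constrained reinforcement learning [11] concern several rewards under one kernel, so they do not apply here. Recent papers study the exploitation of imperfect models [12], control variates built from a simulator [13], and gradients for a feedback shared among uncertain systems [14]. We know of no earlier bounds, in terms of the Lipschitz constant, for the trade-off of Theorem 2.

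Several of our tools are classical. Signalling through the state goes back to Witsenhausen [15]. Bismut [16] and Sandell and Athans [17] hide information in arbitrarily small changes of a control. Quantizing strategies and sphere-packing bounds appear in work on Witsenhausen's problem [18, 19]. Pushing mass onto the skeleton of a suitably shifted grid is the idea of the Federer–Fleming deformation theorem [20].

## 6 Conclusion

A continuous memoryless actor can recognize a deterministic model from the states it produces there. Under A.1 and A.2, the bias of the GDPG objective is therefore controlled by one action, and the dual weight is degenerate up to the regret of that action. Under B.1–B.5, we found the sharp price of a Lipschitz constraint on the actor.

These results concern global optimization of the exact objective. They do not say whether gradient ascent with learned critics finds such policies, or which weight saves the most samples. The sharp rate without B.1 and B.4 also remains open.

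## References

[1] D. Silver et al. Deterministic policy gradient algorithms. ICML, 2014.

[2] T. Lillicrap et al. Continuous control with deep reinforcement learning. ICLR, 2016.

[3] Q. Cai, L. Pan, P. Tang. Deterministic policy gradients with general state transitions. arXiv:1807.03708, 2018.

[4] X. Su, M. Petrik. Solving multi-model MDPs by coordinate ascent and dynamic programming. UAI, 2023.

[5] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.

[6] A. Kechris. *Classical Descriptive Set Theory.* Springer, 1995.

[7] P. Buchholz, D. Scheftelowitsch. Computation of weighted sums of rewards for concurrent MDPs. Math. Methods Oper. Res., 2019.

[8] L. Steimle, D. Kaufman, B. Denton. Multi-model Markov decision processes. IISE Transactions, 2021.

[9] J.-F. Raskin, O. Sankur. Multiple-environment Markov decision processes. arXiv:1405.4733, 2014.

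[10] E. Feinberg, A. Piunovskiy. Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria. SIAM J. Control Optim., 2019.

[11] S. Paternain, L. Chamon, M. Calvo-Fullana, A. Ribeiro. Constrained reinforcement learning has zero duality gap. NeurIPS, 2019.

[12] L. M. Bhamidipaty et al. Imperfect world models are exploitable. arXiv:2605.15960, 2026.

[13] O. Hemo et al. Simulation-aided reinforcement learning with control variates. arXiv:2611.12643, 2026.

[14] P. Bettiol et al. Averaged-cost control with shared feedback under model uncertainty. arXiv:2611.19019, 2026.

[15] H. Witsenhausen. A counterexample in stochastic optimum control. SIAM J. Control, 1968.

[16] J.-M. Bismut. An example of interaction between information and control: the transparency of a game. IEEE Trans. Automat. Control, 1973.

[17] N. Sandell, M. Athans. Solution of some nonclassical LQG stochastic decision problems. IEEE Trans. Automat. Control, 1974.

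[18] S. Mitter, A. Sahai. Information and control: Witsenhausen revisited. In *Learning, Control and Hybrid Systems*, Springer, 1999.

[19] P. Grover, S. Y. Park, A. Sahai. Approximately optimal solutions to the finite-dimensional Witsenhausen counterexample. IEEE Trans. Automat. Control, 2013.

[20] H. Federer, W. Fleming. Normal and integral currents. Ann. of Math., 1960.

## Appendix A. Proof of Theorem 1

Every $\pi\in\Pi$ is a run policy. Conversely, fix a run policy $\sigma$, a horizon $H$ and $\eta>0$.

**Step 1: cells.** From a starting state $z$, the policy $\sigma$ generates a sequence $(x_t,a_t)_{t\le H}$ under $T$ and a sequence $(y_t,b_t)_{t\le H}$ under $T_*$. Let $\tau(z)\ge1$ be the first $t$ with $x_t\ne y_t$, or $H+1$ if there is none. Then $a_t=b_t$ for $t<\tau$. Put $\xi(z)=(z,a_0,\dots,a_H,b_0,\dots,b_H)$.

If $\tau\le H$, continuity gives $\eta_z\in(0,\eta]$ and disjoint balls around $x_\tau$ and $y_\tau$ with the following property. Start within $\eta_z$ of $z$, use actions within $\eta_z$ of $a_0,\dots,a_{\tau-1}$, and apply either $T$ or $T_*$ at each step. Then the final state lies in the first ball if the last map is $T$, and in the second if it is $T_*$. This holds because $T$ and $T_*$ agree at all earlier unperturbed steps. If $\tau=H+1$, put $\eta_z=\eta$.

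By the Lindelöf property in the space of the vectors $\xi$, countably many of the Borel sets
$$\{z':\tau(z')=\tau(z),\ |\xi(z')-\xi(z)|<\eta_z\}$$
cover $\mathcal S$. Make them disjoint. This gives cells $E_i$ with reference points $z_i$.

**Step 2: a memoryless Borel policy.** Attach a finite tree to each cell. It has one shared node at each level $t<\tau(z_i)$. At each level from $\tau(z_i)$ to $H$, it has one environment node and one model node, forming two branches. Each node carries the corresponding action $a_t$ or $b_t$ of $z_i$.

Enumerate the nodes tree by tree, with parents before children. We give each node $v$ a finite measure $\lambda_v$ and a Borel map $\pi_v$. A root receives Lebesgue measure on its cell.

To process $v$, apply Lemma 1 with $\lambda'=\lambda_v$. Take $O$ to be the $\eta_{z_i}$-neighborhood of the action of $v$, and take $\lambda$ to be Lebesgue measure plus the finitely many measures already given to non-root nodes. Let $\pi_v$ be the resulting map. An environment child receives the image of $\lambda_v$ under $T(\cdot,\pi_v(\cdot))$. A model child receives the image under $T_*(\cdot,\pi_v(\cdot))$. A shared child receives the sum of both images.

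Each new measure is singular with respect to all root measures and all earlier measures. The measures of two siblings are carried by disjoint balls, by Step 1. Thus the countably many $\lambda_v$ are pairwise singular, and they have disjoint Borel carriers. Define $\pi=\pi_v$ on the carrier of $\lambda_v$, and let $\pi$ be constant elsewhere.

By induction on $t\le H$, the image of Lebesgue measure on $E_i$ after $t$ steps of $T(\cdot,\pi(\cdot))$ is dominated by the measure of the corresponding node. The same holds for $T_*$. So for almost every starting state, the actions of $\pi$ in the first $H$ steps of a run are within $2\eta$ of those of $\sigma$, in both MDPs.

**Step 3: returns.** Let $\eta\to0$ with $H$ fixed. By uniform continuity, the corresponding states, rewards and jump probabilities become uniformly close, and the jump densities become uniformly close in $L^1$.

We can therefore couple the two processes in $\mathcal M$ so that, with probability $1-o(1)$, they jump at the same times to the same states until time $H$. The starting states of runs have densities, so they avoid the exceptional null set. Hence the returns of $\pi$ and $\sigma$ differ by at most $o(1)+2\|r\|_\infty\gamma^H/(1-\gamma)$. The same bound holds in $\mathcal M_*$, where there are no jumps.

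**Step 4: continuity.** Let $\rho$ be the sum of the discounted state occupation measures of $\pi$ in the two MDPs. By Lusin's theorem, $\pi$ is continuous on a compact set $E$ with $\rho(\mathcal S\setminus E)\le\eta$. Extend $\pi|_E$ by Tietze's theorem and project onto $\mathcal A$, obtaining $\pi'\in\Pi$.

In either MDP, the trajectories of $\pi$ and $\pi'$ can be coupled to agree until the first visit $\theta$ to $\mathcal S\setminus E$. Since $\mathbb E\gamma^\theta\le\eta$, their returns differ by at most $2\|r\|_\infty\eta/(1-\gamma)$. Let $\eta\to0$ and then $H\to\infty$. ∎

## Appendix B. Proof of Lemma 2

By B.3, compactness and the inverse function theorem, there are $\delta_0\in(0,1]$ and a Lipschitz map $a(s,v)\in\mathcal A$, defined for $s\in S_0\cup K$ and $|v|\le\delta_0$, such that
$$a(s,0)=\nu(s),\qquad PT_*(s,a(s,v))=PF(s)+v.$$

**Step 1: one grid for each time.** For $2^j\le t<2^{j+1}$, let
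$$d_t=2^{2j+1}\le2t^2,\qquad \Lambda_t=2^j(2t+1)+d_t\mathbb Z,\qquad h_t=d_th.$$
The progressions $\Lambda_t$ are disjoint. Indeed, the power of two dividing an element determines $j$, and its odd part determines $t$ modulo $2^j$. Also $h_{t+1}\le4h_t$.

Let $H$ be the largest $t$ with $h_t\le\delta_0/\sqrt m$. Then $H\ge ch^{-1/2}$, so $\gamma^H\le Ch^2$. All grid indices below are at most $H$, and for them $h_t/L\le1/L\le h/8$.

Choose independent shifts $b_{t,i}$, uniform on $[0,h/4]$, for $i\le m$. Put $\Gamma_{t,i}=h\Lambda_t+b_{t,i}$. For fixed $i$, grids with different $t$ are at least $3h/4$ apart.

Define $q_t:\mathbb R^m\to\mathbb R^m$ coordinatewise. It rounds $y_i$ to the nearest point of $\Gamma_{t,i}$, except on *ramps*. A ramp is an interval of length $h_t/L$ centered at the midpoint of two consecutive grid points, and there $q_t$ interpolates with slope $L$. On $S_0\cup K$ set
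$$\pi_t(s)=a\big(s,\ q_t(PF(s))-PF(s)\big).$$
This map is $CL$-Lipschitz and satisfies
$$|\pi_t-\nu|\le Ch_t,\qquad PT_*(s,\pi_t(s))=q_t(PF(s)).$$

**Step 2: the policy.** Let $Y_t$ be the set of $y\in\mathbb R^m$ with $y_i\in\Gamma_{t,i}$ for at least $k$ indices $i$. Let
$$Z_t=\{y\in Y_t:\ \operatorname{dist}(y_i,\Gamma_{t',i})\ge h_t/L\ \text{ for all }i\text{ and all }t'\ne t\}.$$
Since $k\ge1$, we have $\operatorname{dist}(Z_t,Z_{t'})\ge\max(h_t,h_{t'})/L$ for $t\ne t'$.

Define $\hat\pi=\pi_1$ on $S_0$, and $\hat\pi=\pi_{t+1}$ on $K\cap P^{-1}Z_t$ for $1\le t<H$. For $s,s'\in K$ in pieces $t\ne t'$,
$$|\hat\pi(s)-\hat\pi(s')|\le C(h_t+h_{t'}+|s-s'|)\le CL|s-s'|.$$
Since $S_0$ and $K$ are a positive distance apart, $\hat\pi$ is $CL$-Lipschitz. Extend $\hat\pi$ and $\mu|_K$ to maps $\mathcal S\to\mathcal A$ with the same Lipschitz constants, by Kirszbraun's theorem and projection onto $\mathcal A$. We keep their names.

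Let $X_t=K\cap P^{-1}Y_t$ for $t\ge2$. Let $X_1$ be the part of $K\cap P^{-1}Y_1$ within $\delta/2$ of $F(S_0)$. With $X=\bigcup_tX_t$, define
$$\chi(s)=\big(1-L\operatorname{dist}(s,S_0\cup X)\big)_+,\qquad\pi=\chi\hat\pi+(1-\chi)\mu.$$
This policy is $CL$-Lipschitz.

**Step 3: the model.** Let $z_0\sim p_0$ and $z_t=T_*(z_{t-1},\pi_t(z_{t-1}))$. Let $\tau$ be the first $t\ge1$ with $Pz_t\notin Z_t$, capped at $H$.

For small $h$, the point $z_1$ is within $\delta/2$ of $F(S_0)$. Thus $\pi(z_t)=\pi_{t+1}(z_t)$ for $t<\tau$, and $(z_t)$ is the model trajectory of $\pi$ until time $\tau$. By B.2,
$$R_0+R_*\le C\sum_{t<H}\gamma^th_{t+1}^2+C\,\mathbb E\gamma^\tau\le Ch^2+C\,\mathbb E\gamma^\tau.\tag{3}$$

Condition on $z_0$ and on all shifts with time index different from $t$. This fixes $y=PF(z_{t-1})$, and $Pz_t=q_t(y)$. As $b_{t,i}$ varies, $y_i$ can meet only one ramp. It does so with probability at most $4d_t/L$, independently over $i$. Therefore
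$$\Pr(q_t(y)\notin Y_t)\le C(d_t/L)^{m-k+1}.$$

A coordinate off the ramps is rounded to $\Gamma_{t,i}$ and satisfies the distance requirement in $Z_t$. On a ramp, the rounded coordinate is affine in $b_{t,i}$ with slope $1-L$, and stays within $h_t/2$ of $y_i$. In that interval, the values violating the requirement have total length at most $Cd_th_t/L$. They are hit with probability at most $Cd_t^2/L^2$. Since $m-k+1\le2$, we obtain
$$\Pr(Pz_t\notin Z_t)\le Ct^4L^{-(m-k+1)}.$$
The right side of (3), averaged over the shifts, is thus at most $C(h^2+L^{-(m-k+1)})$.

**Step 4: the environment.** Let $N$ be the open $1/L$-neighborhood of $X$, and let $N'$ be that of $\bigcup_{t\ge2}X_t$. For every fixed $x$,
$$\Pr(x\in N')\le\Pr(x\in N)\le C(Lh)^{-k}.\tag{4}$$
Indeed, $x\in N$ requires $k$ coordinates of $Px$ to lie within $1/L$ of the grids of one time $t$. The sets $h\Lambda_t+[-h/8,3h/8]$ are disjoint, so for each choice of these coordinates only one $t$ is possible. For that $t$ the probability is at most $(8/(Lh))^k$.

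For small $h$ we have $1/L<\min(\delta/2,\operatorname{dist}(S_0,K))$, and then $\pi=\mu$ on $K\setminus N$. Hence $R\le C\,\mathbb E\gamma^\theta$, where $\theta$ is the first $t\ge1$ with $s_t\in N$. Write $T_\mu=T(\cdot,\mu(\cdot))$, and suppose $\theta=t$.

- If $s_t$ belongs to the first run, then it equals $x_t(s_0):=T_\mu^{t-1}(T(s_0,\pi_1(s_0)))$. By B.4 it lies in $N'$.
- If its run began with a jump at time $j\in[1,t]$, then $s_t=T_\mu^{t-j}(s_j)$. The landing point $s_j$ has density at most $\sup p$, whatever the shifts are.

For fixed shifts, it follows that
$$R\le C\sum_{t\ge1}\gamma^t\Big[\int p_0(s)\mathbf 1_{N'}(x_t(s))\,ds+\sum_{j=1}^t\int_K\mathbf 1_N(T_\mu^{t-j}z)\,dz\Big].\tag{5}$$
The point $x_t(s)$ depends only on the shifts of time $1$, and $N'$ depends only on the others. The map $T_\mu$ depends on no shift. By (4), the right side of (5) has average at most $C(Lh)^{-k}$.

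By Markov's inequality, some choice of shifts makes the right sides of (3) and (5) both at most three times their averages. ∎

## Appendix C. Proof of Lemma 3

**Step 1: local coordinates.** By invariance of domain, $F$ maps a neighborhood of $\bar s$ onto a neighborhood of $F(\bar s)$. Let $B_j$ be the ball of radius $j\rho$ about $F(\bar s)$. Fix $\rho$ and $d>0$ so small that the properties in B.5 hold on $B_4$ and its local preimage, and $|\mu-\nu|\ge3d$ on $B_4$.

For $x\in B_2$ and $s=F^{-1}(x)$, put
$$w(x)=\pi(s)-\nu(s),\qquad \Psi(x,v)=T_*(s,\nu(s)+v),$$
$$\Phi(x)=\Psi(x,w(x)),\qquad D(x)=\nabla_aT_*(s,\nu(s)).$$
Thus $\Phi(x)$ is the model's state at time $1$. The maps $w$ and $\Phi$ are $CL$-Lipschitz. By B.3, $D$ is $C$-Lipschitz and
$$\Psi(x,v)=x+D(x)v+O(|v|^2),\qquad|D(x)v|\asymp|v|.\tag{6}$$
For small $v$, the map $x\mapsto\Psi(x,v)-x$ is $C|v|$-Lipschitz.

Let $U=\{y\in B_3:|\pi(y)-\nu(y)|<d\}$. The bounds on $R_0$ and on the first term of $R_*$ give
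$$\int_{B_2}|w|^2\le C\varepsilon,\qquad \operatorname{vol}\{x\in B_2:\Phi(x)\notin U\}\le C\varepsilon.\tag{7}$$
For the second inequality, note that $\Phi(x)\notin B_3$ forces $|w(x)|\ge c$.

Let $y_1,\dots,y_N$ be a maximal $1/L$-separated subset of $U$. The hypothesis $L^{-2}\le\varepsilon\le c$ makes $L$ large. The balls of radius $c/L$ about these points are disjoint and lie in $B_4$, and $|\pi-\mu|\ge d$ on them. In $\mathcal M$, the law of $s_1$ dominates a constant multiple of Lebesgue measure on $B_4$. Therefore
$$R\ge cNL^{-n}.\tag{8}$$

Set $h=\kappa\sqrt\varepsilon\ge1/L$, where $\kappa$ is a large constant. The upper bounds on $\varepsilon$ are chosen after $\kappa$, so $h$ is small.

**Step 2: the first bound.** By (7), at least half of the volume of $B_2$ consists of points with $|w(x)|\le h$ and $\Phi(x)\in U$. Take a $1/L$-net of $\{v\in\mathbb R^m:|v|\le h\}$ with at most $C(Lh)^m$ points.

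Each such $x$ satisfies $|\Psi(x,v)-y_j|\le C/L$ for some net point $v$ and some $j$. Since $\Psi(\cdot,v)-\mathrm{id}$ is $\frac12$-Lipschitz, the points $x$ belonging to one pair $(v,j)$ form a set of diameter at most $C/L$. Hence $c\le N(Lh)^mL^{-n}$, and (8) gives $R\ge c(Lh)^{-m}$.

**Step 3: curves that mostly lie in $U$.** Now assume $\varepsilon\le c/L$, so that $h^2\le1/L$. For $x\in B_1$ and $\tau\in[0,h]$, put $x_\tau=x+\tau D(x)e_1$. Each map $x\mapsto x_\tau$ sends $B_1$ into $B_2$ and changes distances by a factor between $\frac12$ and $\frac32$.

By (7), Fubini's theorem and Markov's inequality, there is a set $E\subset B_1$ of at least half the volume on which
$$|w(x)|+|w(x_h)|\le C\sqrt\varepsilon,\qquad\big|\{\tau\in[0,h]:\Phi(x_\tau)\notin U\}\big|\le C\varepsilon h.\tag{9}$$
The constants here do not depend on $\kappa$.

Fix $x\in E$ and put $\ell(\tau)=|\Phi(x_\tau)-\Phi(x)|$. For large $\kappa$, (6) and (9) give $\ell(h)\ge c_1h$ with a constant $c_1>0$. Let $\tau_1$ be the first time at which $\ell=c_1h$.

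On $[0,\tau_1]$ we have $|\Phi(x_\tau)-x_\tau|\le Ch$. By (6), $|\Phi(x_\tau)-x_\tau|\ge c|w(x_\tau)|$ as long as $|w(x_\tau)|$ is below a fixed constant. Since $w(x_\tau)$ is continuous and starts with size at most $Ch$, it stays of size at most $Ch$ on $[0,\tau_1]$. With $v(\tau)=\tau e_1+w(x_\tau)$, we obtain
$$|v(\tau)|\le Ch,\qquad\big|\Phi(x_\tau)-x-D(x)v(\tau)\big|\le Ch^2\le C/L.\tag{10}$$

The function $\ell$ is $CL$-Lipschitz and maps $[0,\tau_1]$ onto $[0,c_1h]$. By (9), the times with $\Phi(x_\tau)\notin U$ have an image of length at most $CL\varepsilon h$. Because $\varepsilon\le c/L$, this is at most $c_1h/2$. The remaining times therefore have an image of length at least $c_1h/2$.

**Step 4: the second bound.** Let $C_2$ be a large constant. By Step 3, we can choose at least $c_1Lh/(4C_2)$ times in $[0,\tau_1]$ with $\Phi(x_\tau)\in U$ whose values of $\ell$ are $C_2/L$-separated. By (10), the corresponding vectors $v(\tau)$ are $1/L$-separated.

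Let $U'$ be the union of the balls of radius $C/L$ about $y_1,\dots,y_N$. By (10), $x+D(x)v\in U'$ whenever $v$ is within $1/(2L)$ of a chosen vector. For every $x\in E$ this gives
$$\operatorname{vol}_m\{v:\ |v|\le Ch,\ x+D(x)v\in U'\}\ge c\,Lh\cdot L^{-m}.$$

Integrate over $x\in E$ and exchange the order of integration. For each fixed $v$, the map $x\mapsto x+D(x)v$ shrinks distances by a factor of at most two. Using (8),
$$c\,hL^{1-m}\le Ch^m\operatorname{vol}(U')\le Ch^mNL^{-n}\le Ch^mR.$$
Hence $R\ge c(Lh)^{-(m-1)}$. ∎
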